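# The Exact Stabilization Threshold of a 2D Channel Flow under Mirror-Symmetric Blowing and Suction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belhadjoudja, Krstić and Witrant proposed to stabilize Poiseuille flow globally, at every Reynolds number, by blowing and suction of the form $F(x)\psi(t)$, applied in mirror image on the two walls of a periodic two-dimensional channel. We determine when this actuator can do so. Lyapunov stability together with global convergence at a common exponential rate is achievable, with a designed profile $F$ and a sampled full-state feedback for the scalar $\psi$, if and only if all antisymmetric modes of the uncontrolled linearization decay. If one of these modes grows, no mirror-symmetric wall actuation gives Lyapunov stability. Convection nevertheless gives access to these modes at every Reynolds number. With $F$ chosen for the task, every non-symmetric state can be steered arbitrarily close to any state in any time, and every state can be driven to Poiseuille flow at any exponential rate, with overshoot. The inputs are large and fast, and we do not estimate their size.

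## I. Introduction

In a viscous flow linearized about a parallel profile, different wavenumbers and different symmetry classes evolve independently. Convection couples them. An actuator that has no authority over a mode in the linear model may therefore gain some in the Navier–Stokes equations. How much it gains is the basic question of convection-enabled control.

For channel flow, global stabilization at small Reynolds number goes back to [2]. At arbitrary Reynolds number the linearization has been stabilized by backstepping and by spectral methods [3]–[5], and quadratic terms have been used locally to act on modes that the linearization leaves uncontrolled [6]. Global controllability with no-slip walls was recently proved in [7], [8]. In [8] the control is a normal velocity on an arbitrary boundary patch, free to depend on both space and time. See [9] for semiglobal stabilization with a minimal number of force actuators.

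The actuator of Belhadjoudja, Krstić and Witrant [1] is much more constrained. It has one fixed profile and one scalar input, and it acts identically on both walls. Their feedback solves a cubic equation and is designed to give $E(t)\le E(0)e^{-\alpha t}$ along strong solutions, where $E$ is the energy of the regulation error. Existence of these solutions is not addressed there. The results of [7], [8] do not settle the matter, because a mirror-symmetric input drives a flow and its mirror image simultaneously. Their difference sees no boundary input, and this difference carries the Tollmien–Schlichting instability.

We find the exact stabilization threshold of this actuator and the closure of its reachable set. We know of no earlier answer to either question. The proof shows that one scalar input can imitate all mirror-symmetric wall velocities. These can rearrange vorticity and create thin shear layers, and the two operations together approximate every continuous map of the state that commutes with the reflection.

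**Notation.** Let $\Omega=(\mathbb R/L\mathbb Z)\times(-1,1)$, $\kappa=2\pi/L$ and $d=1-|y|$. The $L^2$ norm and product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The space $H$ consists of the divergence-free $L^2$ fields tangent to the walls, $V=H\cap H_0^1$, $P$ is the projection onto $H$, and $A=-P\Delta$. We write $w^\perp=(-w_2,w_1)$, $\nabla^\perp=(-\partial_y,\partial_x)$ and $\{f,g\}=f_xg_y-f_yg_x$. A subset of $V$ is *regular* if it is bounded in every $C^k(\overline\Omega)$. The large parameter $N$ runs over multiples of $\kappa$.

## II. Problem statement and main results

### A. Problem statement

In units of the half-width and the viscous time, the system of [1] is

$$W_t-\Delta W+W\cdot\nabla W+\nabla p=2Re_1,\qquad \nabla\cdot W=0,\tag{1}$$

$$W(x,-1,t)=-W(x,1,t)=F(x)\psi(t)\,e_2 .\tag{2}$$

Here $p$ is periodic, $F$ has zero mean, and $R$ is the centerline Reynolds number. Poiseuille flow is $\bar W=\bar Ue_1$ with $\bar U=R(1-y^2)$. We set $u=W-\bar W$ and $E=\frac12\|u\|^2$.

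The reflection is $Jw(x,y)=(w_1,-w_2)(x,-y)$. The uncontrolled linearization

$$\mathcal Lu=P(\Delta u-\bar W\cdot\nabla u-u\cdot\nabla\bar W),\qquad u\in V\cap H^2,$$

commutes with $J$. Let $\sigma=\sigma(R,L)$ be the largest real part of its eigenvalues on the antisymmetric fields, those with $Ju=-u$.

A *sampled feedback* assigns to each state $w\in H$ a duration $\tau(w)\ge1$ and an input $\psi_w\in C_c^\infty(0,\tau(w))$. When that duration has elapsed, the state is measured again. The closed loop has a unique global solution from every state in $H$.

### B. Main results

Throughout, $R,L>0$ are arbitrary.

**Theorem 1 (threshold).**

(i) *Suppose $\sigma<0$ and $0<\alpha<\min(-2\sigma,\pi^2/2)$. There are a zero-mean trigonometric polynomial $F$, a sampled feedback and a constant $C$ such that, for every initial state in $H$,*

$$E(t)\le C\big(E(0)+E(0)^{1/3}\big)e^{-\alpha t},\qquad t\ge0.\tag{3}$$

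(ii) *Suppose $\alpha\ge0$ and $\alpha>-2\sigma$. There are $\eta>0$ and a smooth $v_0\in V$ with the following property. No global strong solution of (1) with $W=JW$ on the walls and $W(0)=\bar W+cv_0$, $c\ne0$, satisfies both $\sup_tE(t)\le\eta$ and $\sup_te^{\alpha t}E(t)<\infty$.*

Thus (2) can give Lyapunov stability and global convergence at a common exponential rate exactly when $\sigma<0$. If $\sigma>0$, the case $\alpha=0$ rules out Lyapunov stability for every mirror-symmetric wall actuation.

**Theorem 2 (reachability).** *Let $T>0$, let $K\subset H$ be compact, and let $\Phi:K\to H$ be continuous. The following are equivalent.*

(a) *$\Phi(Jw)=J\Phi(w)$ whenever $w$ and $Jw$ both lie in $K$.*

(b) *For every $\varepsilon>0$ there are a zero-mean trigonometric polynomial $F$ and one input $\psi\in C_c^\infty(0,T)$ such that $\|W(T)-\Phi(W(0))\|<\varepsilon$ for all $W(0)\in K$.*

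Taking $K=\{w\}$ describes the states reachable from $w$ as $(F,\psi)$ varies. They are dense in $H$ if $w\ne Jw$, and dense in the symmetric states otherwise. Theorem 2 is an ensemble controllability result in the sense studied for finite-dimensional systems in [10].

**Corollary 1.** *For every $\alpha>0$ and $W(0)\in H$ there are a zero-mean trigonometric polynomial $F$, an input $\psi\in C_c^\infty(0,\infty)$ and a constant $C$, all depending on these data, such that $E(t)\le Ce^{-\alpha t}$.*

**Remark 1.** By [11, Theorem 1.1], for every sufficiently large $R$ there is an interval of wavenumbers carrying a growing mode with odd horizontal and even vertical velocity. Hence $\sigma>0$ for large $R$ and suitable $L$. Whenever $\alpha>-2\sigma$, Theorem 1(ii) gives arbitrarily small smooth initial errors for which no global strong solution obeys the estimate sought in [1].

## III. Proof of the main results

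*Mirror data* of duration $T$ are boundary conditions

$$W(x,\mp1,t)=(g,\pm Q_x),\qquad g,Q\in C_c^\infty\big((\mathbb R/L\mathbb Z)\times(0,T)\big).$$

They are *tangential* if $Q=0$. A *lift* is a smooth divergence-free extension of the data, compactly supported in time.

We use the classical two-dimensional theory [12]. The end-point map $W(0)\mapsto W(T)$ is smooth on $H$, commutes with $J$, and sends bounded sets to regular sets. The free flow $S_t$ is injective, is jointly continuous in time and state, and satisfies

$$\|S_tw\|\le e^{-\pi^2t/4}\|w\|+C.\tag{4}$$

### A. Error dynamics: proof of Theorem 1(ii)

Put $u_\pm=(u\pm Ju)/2$. Then $u_-$ vanishes on the walls, and

$$\partial_tu_-=\mathcal Lu_--P\operatorname{div}(u_+\otimes u_-+u_-\otimes u_+).$$

Consequently $\langle u_-,\varphi\rangle$ is constant in time whenever

$$\varphi_t+\mathcal L^*\varphi+P\big[(\nabla\varphi+\nabla\varphi^\top)u_+\big]=0.\tag{5}$$

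Choose $\mu\in(-\alpha/2,\sigma)$ that is not the real part of an eigenvalue, and let $V_r=D(A^{r/2})$. The operator $\mathcal L^*+A$ is bounded from $V_1$ to $H$. Hence $(\mu+i\omega-\mathcal L^*)^{-1}:V_{-1/2}\to V_{3/2}$ is bounded uniformly in $\omega\in\mathbb R$, by a Neumann series for large $|\omega|$ and the Fredholm alternative otherwise.

By the Fourier transform in time, $\partial_t+\mathcal L^*$ has a bounded right inverse from $\mathcal Y$ to $\mathcal X$, where

$$\mathcal Y=e^{-\mu t}L^2(0,\infty;V_{-1/2}),\qquad \mathcal X=e^{-\mu t}\big(L^2(0,\infty;V_{3/2})\cap H^1(0,\infty;V_{-1/2})\big).$$

Suppose $\sup E\le\eta$. Since $H^{1/2}\subset L^4$, the last term of (5) is an operator $\mathcal X\to\mathcal Y$ of norm at most $C\sqrt\eta$.

Take an antisymmetric eigenfunction $\mathcal L^*\zeta=\lambda\zeta$ with $\operatorname{Re}\lambda=\sigma$ and $v_0:=\operatorname{Re}\zeta\ne0$. Then $\operatorname{Re}(e^{-\lambda t}\zeta)\in\mathcal X$. For small $\eta$, a Neumann series gives a solution $\varphi$ of (5) within $C\sqrt\eta$ of it in $\mathcal X$. Therefore

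$$\langle u_-(t),\varphi(t)\rangle=c\big(\|v_0\|^2+O(\sqrt\eta)\big)\ne0 .$$

If also $\|u(t)\|\le Ce^{-\alpha t/2}$, this nonzero constant would be square integrable on $(0,\infty)$, which is impossible. ∎

### B. $L^2$ energy estimate for wall layers

**Lemma 1.** *Let $U_N$ and $U$ be lifts of mirror data, all vanishing outside a fixed compact subinterval of $(0,T)$. Assume that*

- *$|\nabla U_N|\le C+1/(8d^2)$;*
- *the residual $\partial_tU_N-\Delta U_N+U_N\cdot\nabla U_N$ is bounded in $L^\infty(0,T;V')$;*
- *$U_N\to U$ uniformly on compact subsets of $[0,T]\times\Omega$.*

*Then the end-point maps of $U_N$ converge to that of $U$, uniformly on bounded sets.*

*Proof.* Because of the initial free interval, it suffices to consider a convergent sequence of initial states. Put $w_N=W_N-U_N$. Hardy's inequality $\|w/d\|\le2\|\nabla w\|$ gives

$$\tfrac{d}{dt}\|w_N\|^2+\tfrac12\|\nabla w_N\|^2\le C(1+\|w_N\|^2).$$

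For each compactly supported divergence-free test field $\zeta$, equation (1) shows that $\langle W_N,\zeta\rangle$ is Lipschitz in time, uniformly in $N$. A subsequence of $w_N$ thus converges weakly in $H$ at every time and weakly in $L^2(V)$, hence strongly in $L^2(H)$.

If $w$ is the limit, then $w+U$ is the unique solution with the data of $U$. Choose a time in the final free interval at which a further subsequence converges in $H$, and apply the continuity of $S_t$. ∎

By Hardy's inequality, the second hypothesis holds if the residual is a gradient plus $O(1+N^{3/2}e^{-cNd})$.

In the next subsection, layers are written at the lower wall, with $Y=N(y+1)$. Their stream functions are cut off at a fixed distance from the wall, with exponentially small error, and their mirror images are added.

### C. From one scalar input to all mirror data

Oscillating transpiration produces a mean slip, known as steady streaming. Travelling waves are used for this purpose in [8]; see also [13]. The actuator (2) produces only standing waves, whose quadratic streaming vanishes at leading order. We use their cubic streaming.

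#### 1) Contribution of standing waves

**Lemma 2.** *Let $\vartheta_j(x)=k_jx+\theta_j$ with $k_j\in\kappa\mathbb Z$, $1\le j\le n$. There are an integer $\Lambda\ge5$ and an invertible matrix $(c_{ji})$ with the following property. For $a\in C_c^\infty((0,T);\mathbb R^n)$, put $\omega_i=\Lambda^{2i-1}$ and*

$$F_N=N^{-1/3}\frac{d}{dx}\sum_j\big[\cos(\Lambda^jNx)+\cos(2\Lambda^jNx+\vartheta_j)\big],$$

$$\psi_N=\sum_ia_i(t)\big[\cos(\omega_iN^2t)+\cos(2\omega_iN^2t)\big].$$

*As $N\to\infty$, the end-point maps of (2) converge to that of the tangential data*

$$g=\sum_{i,j}c_{ji}\,a_i(t)^3\cos\vartheta_j(x).\tag{6}$$

*The convergence is uniform for bounded initial states and for $a$ in bounded subsets of $C_c^\infty$.*

*Proof. Step 1: the cell problem.* Put $X=Nx$ and $s=N^2t$, and regard $(x,t)$ as parameters. Consider

$$(\partial_s-\Delta)b+\nabla p+f=0,\qquad b=\nabla^\perp\Psi,\qquad Y>0,\tag{7}$$

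where $f$ is a finite sum of modes $e^{i(mX+\omega s)}$ whose coefficients are decaying exponential polynomials in $Y$. There is a unique decaying solution $(\Psi,p)$ of the same type under the following boundary conditions.

- If $m\ne0$, we prescribe $\Psi$ and $\Psi_Y$ at $Y=0$. The decaying characteristic roots are $-|m|$ and $-\sqrt{m^2+i\omega}$.
- If $m=0$ and $\omega\neq0$, we impose $\Psi_Y=0$ at $Y=0$.
- If $m=\omega=0$, we impose nothing and integrate from infinity.

Let $b_1$ solve (7) with $f=0$ and with the wall values $\partial_Y\Psi_1=0$ and

$$\Psi_1=\sum_ia_i(\cos\omega_is+\cos2\omega_is)\sum_j\big[\cos\Lambda^jX+\cos(2\Lambda^jX+\vartheta_j)\big].$$

Let $b_2$ and $b_3$ solve (7) with homogeneous conditions and with forces $b_1\cdot\nabla b_1$ and $b_1\cdot\nabla b_2+b_2\cdot\nabla b_1$, respectively. Write $b_k=(u_k,v_k)$.

At each wavenumber, $u_1$ and $v_1$ are in quadrature in $X$. Hence $u_1v_1$ has zero $X$-mean, and so does $b_2$. The wall value of $u_3$ is $-g$, where

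$$g=\int_0^\infty\overline{u_1v_2+u_2v_1}\,dY=2\int_0^\infty\overline{\Psi_{1,XY}\Psi_2}\,dY\tag{8}$$

and the bar is the mean in $(X,s)$.

*Step 2: the streaming coefficient.* Three wavenumbers among $\pm\Lambda^j,\pm2\Lambda^j$ can sum to zero only if they share the index $j$. The same holds for the frequencies. The contribution of the pair $(i,j)$ to (8) is thus a combination of $\cos\vartheta_j$ and $\sin\vartheta_j$. The symmetry $\Psi(X)\mapsto-\Psi(-X)$ and cubic homogeneity exclude the sine. Rescaling gives (6) with

$$c_{ji}=\Lambda^j\,c(\Lambda^{2(i-j)-1}),$$

where $c(\omega)$ is the coefficient for wavenumbers $1,2$ and frequencies $\omega,2\omega$.

As $\omega\to0$, the modes converge to those of the steady problem. For that problem, with unit amplitude,

$$\Psi_1=(1+Y)e^{-Y}\cos X+(1+2Y)e^{-2Y}\cos(2X+\vartheta).$$

Omitting wavenumbers $3$ and $4$, which do not contribute to (8), we find

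$$\Delta^2\Psi_2=b_1\cdot\nabla\Delta\Psi_1=(8Y+6)e^{-3Y}\sin(X+\vartheta)-e^{-2Y}\sin2X,$$

$$32\Psi_2=\big[(4Y+9)e^{-3Y}+(14Y-9)e^{-Y}\big]\sin(X+\vartheta)-Y^2e^{-2Y}\sin2X.$$

Formula (8) gives $(\frac{31}{512}-\frac3{512})\cos\vartheta=\frac7{128}\cos\vartheta$. The mean of $(\cos s+\cos2s)^3$ is $3/4$, so $c(0^+)=21/512$.

For $\omega\ge1$ we have $|b_1|\le Ce^{-Y}$ uniformly. Indeed, its stream function has the profiles $(\mu e^{-mY}-me^{-\mu Y})/(\mu-m)$, with $m=1,2$ and $\mu^2-m^2\in\{\pm i\omega,\pm2i\omega\}$. Only modes of $b_2$ with nonzero frequency enter (8). The real and imaginary parts of their energy identity bound them by $C\omega^{-1/2}$ in $L^2$. Thus $c(\infty)=0$.

As $\Lambda\to\infty$, the matrix $(\Lambda^{-j}c_{ji})$ therefore tends to a triangular matrix with nonzero diagonal. Fix $\Lambda$ so that it is invertible.

*Step 3: the lift.* Let $U$ be a lift of $g$, depending linearly on $g$. With $\epsilon=N^{-1/3}$, consider

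$$U+\nabla^\perp_{x,y}\sum_{k=1}^4\epsilon^k\Psi_k,\qquad\text{with pressure }N^2\sum_{k=1}^4\epsilon^kp_k .$$

The terms of order $N^3\epsilon^k$ in the residual vanish for $k\le3$. Slow derivatives and the interaction with $U$ first appear at $k=4$. We cancel that order by solving (7) for $\Psi_4$ with homogeneous conditions. The remainder is $O(1+N^{4/3}e^{-cY})$.

The wall data differ from (2) only through the modes with $m=0$. The difference has the form $(\epsilon\tilde g(x,t),\,N^{-1}\tilde Q(x,t,s))$, with $\tilde g,\tilde Q$ uniformly smooth. Remove the first part by $\epsilon$ times a fixed lift. Remove the second by a harmonic gradient of size $N^{-1}$, and cancel the tangential trace of that gradient with a stream function $N^{-2}q(x,t,s)Ye^{-Y}$.

These corrections change the residual by a gradient plus $O(1+N^{4/3}e^{-cY})$. The resulting lift $U_N$ satisfies

$$|U_N|\le C/d,\qquad|\nabla U_N|\le C+CN^{-1/3}d^{-2},\tag{9}$$

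and Lemma 1 applies. Uniformity in $a$ follows by applying it along convergent sequences of amplitudes. ∎

*All tangential data can be approximated in this way.* Truncate the Fourier series in $x$ and write the result as $\sum c_{ji}\beta_i(t)\cos\vartheta_j$. Take $a_i=\beta_i^{1/3}(1-\chi(\beta_i/\delta))$, where $\chi\in C_c^\infty$ equals one near zero. As $\delta\to0$, $a_i^3\to\beta_i$ uniformly with bounded derivative, so Lemma 1 applies. For a bounded finite-dimensional family of data, this gives one profile and a continuous family of inputs.

#### 2) Contribution of travelling waves

**Lemma 3.** *Every end-point map of mirror data is a limit, uniform on bounded sets, of end-point maps of tangential data of the same duration.*

*Proof.* We build a wall jet that carries a prescribed small flux. Put $X=Nx+N^2t$ and consider (7) with $\partial_s$ replaced by $\partial_X$. Let $\mathcal H^k=e^{-Y/2}H^k$ on the half-cylinder. The characteristic roots are zero for $m=0$, and have real parts of modulus at least one otherwise. Elliptic estimates therefore show that the solution operator $\mathcal K:f\mapsto b$, with homogeneous conditions, is bounded from $\mathcal H^k$ to $\mathcal H^{k+2}$.

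Let $\mu=\mu_1+i\mu_2=\sqrt{1+i}$, $\phi=e^{-Y}-e^{-\mu Y}$ and $b_*=\nabla^\perp\operatorname{Re}(\phi e^{iX})$. For small $\lambda$, the implicit function theorem solves

$$b=\lambda b_*+\mathcal K(b\cdot\nabla b)$$

in $\mathcal H^3$. The right side gains a derivative, so $b$ is smooth in $\lambda$ with values in every $\mathcal H^k$.

The decaying stream function $\Psi^\lambda$ of $b=(u,v)$ is constant on the wall. The $X$-mean of the equation is $\bar u_Y=\overline{uv}$, so this constant is

$$m(\lambda)=-\int_0^\infty Y\,\overline{uv}\,dY=\frac{\lambda^2}2\operatorname{Im}\int_0^\infty Y\phi'\bar\phi\,dY+O(\lambda^3)=-\frac{3\mu_2(\mu_1-1)}{8\mu_1^2(\mu_1+1)}\lambda^2+O(\lambda^3).$$

Fix a small $\lambda_0>0$. Then $m'(\lambda_0)\ne0$, so $m$ has a smooth local inverse on an interval $[m(\lambda_0)-c_0,m(\lambda_0)+c_0]$.

Let $U$ lift the data $(g,Q)$, and let $q\in C_c^\infty$ satisfy $|q|\le c_0$. Set

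$$\lambda(x,t)=\chi(t)\,m^{-1}\big(m(\lambda_0)-q(x,t)\big),$$

where the cutoff $0\le\chi\le1$ equals one on the time support of $q$. Then $\partial_xm(\lambda)=-q_x$ at all times.

Consider $U+\nabla_{x,y}^\perp(\Psi^{\lambda(x,t)}+N^{-1}\tilde\Psi)$, with the corresponding cell pressures. The order $N^3$ of its residual vanishes. The order $N^2$ vanishes if $\tilde b=\nabla^\perp\tilde\Psi$ solves

$$\tilde b=\mathcal K(b\cdot\nabla\tilde b+\tilde b\cdot\nabla b+f).$$

Here the decaying force $f$ collects the slow derivatives and the transport by the wall value of $U$. Since $\lambda$ is small, a Neumann series solves this equation. The remaining residual is $O(1+Ne^{-Y/3})$.

The wall value of $\tilde\Psi$ depends only on $(x,t)$, and we remove its effect by $N^{-1}$ times a fixed lift. The gradient of the resulting field is at most $C+(C_0\lambda_0+o(1))d^{-2}$, where $C_0$ is independent of the data. So Lemma 1 applies, with $\lambda_0$ and $c_0$ independent of $(g,Q,q)$.

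We have approximated the data $(g,Q)$ by data $(g_N,Q-q)$. Apply this $n$ times with $q=Q/n$, where $n\ge\|Q\|_\infty/c_0$. ∎

### D. From mirror data to all maps commuting with $J$

Let $\mathcal G_\tau$ be the closure in $C(H,H)$, for uniform convergence on compact sets, of the end-point maps of mirror data of duration at most $\tau$. Let $\mathcal G=\bigcap_{\tau>0}\mathcal G_\tau$.

Approximating the outer map first shows that $\mathcal G_\tau\circ\mathcal G_{\tau'}\subset\mathcal G_{\tau+\tau'}$. Hence $\mathcal G$ is closed under composition. To prove that a continuous map lies in $\mathcal G$, it suffices to approximate it by each $\mathcal G_\tau$ on regular sets, since we can precompose with $S_t$ for small $t$.

**Proposition 1.** *Every continuous $\Phi:H\to H$ that commutes with $J$ lies in $\mathcal G$.*

#### 1) Contribution of the Stokes drift

Let $D$ be the lower half of $\Omega$. Let $\Gamma$ be the group generated by the flows of $\nabla^\perp h$, where $h\in C_c^\infty(D)$ is extended oddly in $y$. For $\varphi\in\Gamma$, and for $f\in L^2(\Omega)$ of zero mean, define $\varphi_*w\in H$ and $\mathcal Bf\in H$ by

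$$\langle\varphi_*w,\nabla^\perp\theta\rangle=\langle w,\nabla^\perp(\theta\circ\varphi)\rangle,\qquad\langle\mathcal Bf,\nabla^\perp\theta\rangle=-\int f\theta,$$

for all $\theta\in H^1$ constant on each wall. The operator $\mathcal B$ is compact. We have $\mathcal B\operatorname{curl}w=w$ on $V$ and $\varphi_*\mathcal Bf=\mathcal B(f\circ\varphi^{-1})$.

**Lemma 4.** *$\varphi_*\in\mathcal G$ for every $\varphi\in\Gamma$.*

Producing a drift from brackets of oscillating potential flows is the mechanism of [7]. A low-frequency correction of the energy like the one below is used in [8].

*Proof.* For a divergence-free drift $b$, consider

$$w_t-\Delta w+(\operatorname{curl}w)(w+b)^\perp+\nabla p=2Re_1,\qquad w\in V.\tag{10}$$

If $b$ is the gradient of a periodic harmonic function even in $y$, compactly supported in time, then $w+b$ solves (1) with mirror data.

*Step 1: averaging.* Take $b=N\nabla\phi$, where $s=N^2t$ and

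$$\phi=\sum_{j=1}^n\big[\beta(t)\phi_j\cos js+2j\chi(t)\hat\phi_j\sin js\big].$$

Here $\phi_j,\hat\phi_j$ are even harmonic functions, $\beta,\chi\in C_c^\infty(0,\tau)$, and $\chi=1$ on the support of $\beta$. Let $\tilde\phi$ be the zero-mean primitive of $\phi$ in $s$.

The energy identity for (10) contains the large term $-N\langle\nabla^2\phi\,w,w\rangle$. Let $P_N$ project onto the Stokes modes with eigenvalues at most $N^2$. Replacing $w$ by $P_Nw$ in that term costs at most $C\|w\|\|\nabla w\|$. What remains is cancelled in the derivative of

$$\mathcal F=\tfrac12\|w\|^2+N^{-1}\langle\nabla^2\tilde\phi\,P_Nw,P_Nw\rangle .$$

This produces an $O(N^{-1})\|w\|^2$ term and the term $2N^{-1}\langle w_t,\zeta\rangle$, where $\zeta=P_N(\nabla^2\tilde\phi\,P_Nw)$. We have $\|\zeta\|\le C\|w\|$, $\|\nabla\zeta\|\le CN\|w\|$ and $\|\zeta\|_{L^4}\le CN^{1/2}\|w\|$. Using (10) gives

$$\dot{\mathcal F}+\|\nabla w\|^2\le C(1+\|w\|)\|\nabla w\|+CN^{-1/2}\|w\|\|\nabla w\|^2 .$$

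For large $N$, a continuity argument bounds $w$ in $L^\infty(H)\cap L^2(V)$.

Let $\theta$ be smooth and constant near each wall. Test (10) with $\nabla^\perp\theta_N$, where $\theta_N=\theta-N^{-1}\nabla\tilde\phi\cdot\nabla\theta$. We have

$$(\partial_t+N\nabla\phi\cdot\nabla)\theta_N=-\nabla\phi\cdot\nabla(\nabla\tilde\phi\cdot\nabla\theta)+O(N^{-1}).$$

The $s$-mean of the leading term is $\beta\,\nabla^\perp h\cdot\nabla\theta$, with $h=\sum_j\{\phi_j,\hat\phi_j\}$. The compactness argument of Lemma 1 now shows that the end-point maps converge to that of (10) with $b=\beta\nabla^\perp h$.

*Step 2: density.* For nonzero $k,l\in\kappa\mathbb Z$,

$$\{e^{ikx}\cosh ky,\;e^{ilx}\cosh ly\}=ikl\,e^{i(k+l)x}\sinh((l-k)y).$$

With $k+l$ fixed, the functions $e^{(l-k)y}$ span a dense subspace of $C^2[-1,1]$, by the Weierstrass theorem in the variable $e^{2\kappa y}$. So the brackets span a $C^2$-dense subspace of the functions odd in $y$. Solutions of (10) depend continuously on the drift. Hence $\mathcal G_\tau$ contains the end-point map of (10) for $b=\beta\nabla^\perp h$ and every smooth odd $h$.

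*Step 3: short time.* Let $h$ be as in the definition of $\Gamma$, with flow $\varphi^r$. Let $w_0$ range over a regular set. The field $z(r)=\varphi^r_*w_0$ solves $z_r+(\operatorname{curl}z)(\nabla^\perp h)^\perp+\nabla p=0$.

Cut off its stream function, minus the wall value, within distance $\delta$ of each wall and away from the support of $h$. This gives $z^\delta\in V$ with $\|z-z^\delta\|+\|\partial_r(z-z^\delta)\|\le C\delta^{1/2}$.

Take $\beta\ge0$ of integral one, and let $e(t)=\|w(t)-z^\delta(\int_0^t\beta)\|$. The energy estimate gives

$$\dot e\le(C\beta+C_\delta)e+C\delta^{1/2}\beta+C_\delta .$$

Letting $\tau\to0$ and then $\delta\to0$ yields $w(\tau)\to\varphi_*^1w_0$ uniformly. ∎

#### 2) Contribution of mixing

A *Markov operator* is a positive operator $M$ on $L^2(D)$ that preserves constants and integrals. It is a contraction. We let it act on the upper half of $\Omega$ by reflection. The next lemma is a form of a classical approximation principle [14], [15].

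**Lemma 5.** *On each regular set, $\mathcal BM\operatorname{curl}$ is a uniform limit of maps $\varphi_*$ with $\varphi\in\Gamma$.*

*Proof.* Since $\mathcal B$ is compact, it suffices to approximate $M$ in the weak operator topology by the maps $f\mapsto f\circ\varphi^{-1}$. On a grid of equal rectangles, $M$ defines a doubly stochastic matrix. By Birkhoff's theorem we may approximate it by a rational one. That matrix is induced by a permutation of a finer grid, which is a product of exchanges of adjacent cells.

To exchange two adjacent cells, fill their union with centrally symmetric closed streamlines, adjust the stream function so that each has period two, and cut it off near the center and the boundary. The time-one map exchanges the cells up to a set of arbitrarily small measure. ∎

#### 3) Contribution of shear layers

Let $H_D$ be the closure of the fields $\mathcal Bh$ with $h\in C_c^\infty(D)$ of zero mean. It contains the smooth divergence-free fields compactly supported in $D$. The sum $H_D+JH_D$ is dense in $H$, because a field orthogonal to it has a stream function that is constant on each half.

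Define

$$G_{z,\xi}(w)=w+z(w)\xi+z(Jw)J\xi .$$

Let $\mathcal A$ be the set of continuous $z:H\to\mathbb R$ such that $G_{z,\xi}\in\mathcal G$ for all $\xi\in H_D$. A *probe* is a functional

$$\ell(w)=\int_0^Lk(x)\,w_2(x,y_0)\,dx,$$

with $-1<y_0<0$ and $k$ smooth of zero mean. It is continuous on $H$ by the normal trace theorem.

**Lemma 6.** (a) *$1\in\mathcal A$.* (b) *If $z\in\mathcal A$ and $\ell$ is a probe, then $z\ell\in\mathcal A$.*

*Proof.* Let $w$ range over a $J$-invariant regular set, and let $\xi=\mathcal Bh$ with $h\in C_c^\infty(D)$ of zero mean. Write $\hat z=1$ in case (a) and $\hat z=z\ell$ in case (b). We record $\hat z(w)$ in a thin layer and then convert it into $\hat z(w)\xi$. Put $s=N^2t\in[0,1]$. The constant $\lambda$ below is fixed in Step 2.

*Step 1: the layer.* In case (a), put $y_0=-1$, $k=1$ and $Y=N(y-y_0)$. Let $\eta$ solve $\eta_s=\eta_{YY}$ on $Y>0$, with zero initial value and a nonzero, nonnegative boundary value in $C_c^\infty(0,1)$. Set $B[w]=\lambda\rho(y)\eta\,e_1$.

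In case (b), put $Y=N(y-y_0)$, $\eta=(1+s)^{-1/2}e^{-Y^2/(4+4s)}$ and $v(x)=w_2(x,y_0)$. Set

$$B[w]=\lambda z(w)\big[N\rho\,\eta\,e_1+\nabla^\perp(N^{-1}s\,v\,\rho\,\eta)\big].$$

In both cases the cutoff $\rho(y)$ equals one near $y_0$ and is supported close to it.

Put $U=w+B[w]+JB[Jw]$, and let $W$ solve (1) with the initial and boundary values of $U$. The boundary values are mirror data independent of $w$. The initial value is $w$ in case (a). In case (b) it is $G_{z,\xi_N}(w)$, with $\xi_N=\lambda N\rho\,\eta|_{s=0}\,e_1\in H_D$. So the map $w\mapsto W(N^{-2})$ lies in $\mathcal G_\tau$ for $\tau>N^{-2}$.

We have $|U|\le CN$ and $|\nabla U|\le CN^2$. The residual of $U$ in (1) is $O(1+Ne^{-|Y|})$. Indeed, terms of order $N^2$ occur only in case (b), where they sum to $\lambda z(w)N^2(w_2-v)\eta_Y$, and $w_2-v=O(|Y|/N)$. The residual is thus $O(N^{1/2})$ in $L^2$.

The energy estimate for $r=W-U$ gives $\sup\|r\|^2+\int\|\nabla r\|^2dt\le CN^{-3}$. Testing with $Ar$ gives

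$$\tfrac d{dt}\|\nabla r\|^2\le C(N^2+\|r\|^2\|\nabla r\|^2)\|\nabla r\|^2+CN^4\|r\|^2+CN,$$

so $\|\nabla r\|^2\le C/N$. Therefore, in $L^2(D)$,

$$\operatorname{curl}W(N^{-2})=\operatorname{curl}w+\Sigma_N+o(1),\qquad\Sigma_N=\operatorname{curl}B[w]\big|_{s=1}.\tag{11}$$

The function $\Sigma_N$ has zero integral, and it tends to zero in $L^2$ outside $Z=D\cap\{|y-y_0|<N^{-1/2}\}$.

*Step 2: reading the layer.* On $Z$, the function $\Sigma_N$ equals $-\lambda N\eta_Y$ in case (a). In case (b) it equals

$$\lambda z(w)\big(-N^2\eta_Y+Nv\,\eta_{YY}+N^{-1}v''\eta\big).$$

Choose $\beta\in C_c^\infty(0,\infty)$ of zero mean that is not orthogonal to $\eta_Y(\cdot,1)$ in case (a), or to $\eta_{YY}(\cdot,1)$ in case (b). Scale it so that $k_N=k(x)\beta(Y)$ satisfies $\|k_N\|_\infty\|h\|_\infty\le1/|D|$. In case (b) the term of order $N^2$ is orthogonal to $k$. We can therefore fix $\lambda$ so that $\int_Dk_N\Sigma_N\to\hat z(w)$.

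Define

$$M_Nf=\Big(1-\frac{|Z|}{|D|}\Big)1_{D\setminus Z}f+\frac{1_Z}{|D|}\int_{D\setminus Z}f+\frac1{|D|}\int_Zf+h\int_Zk_Nf .$$

This operator preserves constants and integrals, and it is positive by the bound on $k_N$. By (11), it maps the vorticity on $D$ to $\operatorname{curl}w+\hat z(w)h+o(1)$. The same holds for $JW$, with $Jw$ in place of $w$. Hence $\mathcal BM_N\operatorname{curl}W(N^{-2})\to G_{\hat z,\xi}(w)$ uniformly. Fix $N$ large and apply Lemma 5. ∎

#### 4) Combining the contributions

*Proof of Proposition 1.* Each $\varphi_*$ commutes with $J$ and preserves $H_D$, and

$$\varphi_*^{-1}\circ G_{z,\varphi_*\xi}\circ\varphi_*=G_{z\circ\varphi_*,\xi}.$$

By Lemmas 4 and 6, $\mathcal A$ therefore contains every monomial in the functionals $\ell\circ\varphi_*$.

These functionals separate the smooth elements of $V$. To see this, suppose they all vanish at $w$. By Lemma 5, the vertical component of $\mathcal BM\operatorname{curl}w$ vanishes in $D$ for every Markov operator $M$. Take

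$$Mf=\frac1{|D|}\int_Df+\chi(y)\cos(\kappa x)\int_Dkf,$$

where $0\le\chi\in C_c^\infty(-1,0)$ is nonzero and $k$ is any small bounded function of zero mean on $D$.

Let $\theta''-\kappa^2\theta=\chi$ with $\theta(\pm1)=0$, so that $\theta<0$ on $(-1,1)$. We obtain $c\,\theta(y)=c'\theta(-y)$ for $-1<y<0$, where $c=\int_Dk\operatorname{curl}w$ and $c'=\int_Dk\operatorname{curl}Jw$. Applying $\partial_y^2-\kappa^2$ gives $c=0$, and then $c'=0$. So $\operatorname{curl}w$ is constant on each half. It is continuous with zero mean, and hence $w=0$.

Now let $K$ be a closed, $J$-invariant regular set. Using a partition of unity, approximate $\Phi-I$ on $K$ by a finite sum of continuous functions times vectors of $H_D\cup JH_D$. Average this sum with its conjugate by $J$, and apply the Stone–Weierstrass theorem. It remains to realize maps

$$w\mapsto w+\sum_{i=1}^m\big[z_i(w)\xi_i+z_i(Jw)J\xi_i\big],\tag{12}$$

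where the $z_i$ are monomials and $\xi_i\in H_D$.

We store the coefficients at high wavenumbers, so that the successive steps do not interfere. With $n_i=iN$ and a cutoff $\chi$ such that $\chi(0)=1$, put

$$\zeta_i=n_i^{-1/2}\nabla^\perp\big[\sin(n_ix)\,\chi(n_i(y+\tfrac12))\big],\qquad\ell_i(w)=\frac2{L\sqrt{n_i}}\int_0^L\cos(n_ix)\,w_2(x,-\tfrac12)\,dx .$$

Then $\zeta_i\in H_D$, $\ell_i(\zeta_j)=\delta_{ij}$ and $\ell_i(J\zeta_j)=0$. As $N\to\infty$, both families are bounded and tend weakly to zero. For $\ell_i$ this follows from the $H^{-1/2}$ normal trace.

Composing the maps $G_{z_i,\zeta_i}$ therefore gives

$$w+\sum_i\big[z_i(w)\zeta_i+z_i(Jw)J\zeta_i\big]+o(1),$$

uniformly on $K$. Applying next the maps $G_{\ell_i,\xi_i-\zeta_i}$ gives (12) up to $o(1)$. ∎

*Proof of Theorem 2.* Condition (a) is necessary because end-point maps commute with $J$.

Assume (a), and extend $\Phi$ to $K\cup JK$ by symmetry. The map $\Phi\circ S_T^{-1}$ is continuous on the compact set $S_T(K\cup JK)$. Extend it to $H$ by Dugundji's theorem and average the extension with its conjugate by $J$. This gives $\tilde\Phi\in\mathcal G$.

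Choose $\tau$ so small that $\tilde\Phi\circ S_t$ is close to $\Phi$ on $K$ for $T-\tau\le t\le T$. On the compact union of these sets $S_tK$, approximate $\tilde\Phi$ by mirror data of duration $\tau'\le\tau$. Apply these data after a free interval of length $T-\tau'$. Lemmas 3 and 2 replace them by data of the form (2). ∎

### E. The cubic equation: proof of Theorem 1(i)

Let $\gamma>0$ be such that no eigenvalue of $\mathcal L$ has real part $-\gamma$. Let $\Pi$ be the spectral projection for $\operatorname{Re}\lambda>-\gamma$, and $H_\gamma$ its finite-dimensional range.

The local strong stable manifold of $S_1$ at $\bar W$ is a smooth graph over $\ker\Pi$. Let $\Theta(u)$ be $\Pi u$ minus the value of this graph at $u-\Pi u$. On a small ball, $\Theta$ has the following properties.

- $\Theta(0)=0$ and $D\Theta(0)=\Pi$.
- It commutes with $J$ and with translations in $x$, since the manifold is unique.
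- If $\Theta(u_0)=0$, the free solution obeys $\|u(t)\|\le Ce^{-\gamma t}\|u_0\|$. Moreover $\Theta(u(n))=0$ at every integer time at which $u(n)$ lies in the ball.

Now take $\alpha/2\le\gamma<\min(-\sigma,\pi^2/4)$. Then $H_\gamma$ consists of symmetric fields. It involves finitely many wavenumbers, none of them zero, because $\mathcal L=\partial_y^2$ on fields independent of $x$. We act on it by a power series expansion, a method due to [16] and used for the channel in [6]. If $H_\gamma=\{0\}$, Steps 1 and 3 are void and $\delta$ below is any sufficiently small number.

*Step 1: tangential data control $H_\gamma$.* For $\zeta$ in the range of $\Pi^*$, the linearized system with tangential data satisfies

$$\tfrac d{dt}\langle u,\zeta\rangle=\langle u,\mathcal L^*\zeta\rangle+2\int_0^Lg\,\partial_y\zeta_1(x,-1)\,dx .$$

By the Hautus test, we must exclude an adjoint eigenfunction $\zeta=\nabla^\perp\theta$ in this range with $\partial_y\zeta_1=0$ on the lower wall. By symmetry, $\theta=\theta_y=\theta_{yy}=0$ would hold on both walls. The eigenvalue equation is

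$$\Delta\varrho=2R\,\theta_x,\qquad\varrho=\lambda\theta-\Delta\theta-\bar U\theta_x,$$

and $\varrho$ vanishes on the walls. The inverse Dirichlet Laplacian composed with $\partial_x$ is skew-adjoint. Thus

$$0=\operatorname{Re}\langle\varrho,\theta\rangle=\operatorname{Re}\lambda\,\|\theta\|^2+\|\nabla\theta\|^2 .$$

This gives $\operatorname{Re}\lambda\le-\pi^2/4$, a contradiction.

The responses $\Pi u(1)$ to impulses with sinusoidal profiles, applied at times in $(0,1)$, therefore span $H_\gamma$. Select a basis, make its times distinct, and smooth the impulses. We obtain

$$g_z=\sum_{l=1}^mz_l\,\chi_l(t)^3\cos\vartheta_{j_l}(x),$$

where the $\chi_l\in C_c^\infty(0,1)$ have disjoint supports and the linear response $z\mapsto\Pi u(1)$ is an isomorphism. Use it to identify $H_\gamma$ with $\mathbb R^m$, equipped with the maximum norm.

For the nonlinear system, $\mathcal P(u_0,z):=\Theta(u(1))=z+O(\|u_0\|+|z|^2)$. Fix $r,\delta>0$ such that, for $\|u_0\|\le\delta$ and $|z|\le r$, the error $u(1)$ lies in half the ball and $|\mathcal P-z|\le r/2$.

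*Step 2: the profile.* By (4), every free solution enters a fixed ball $\|u\|\le\rho_*$. Its image under $S_1$ is precompact. Proposition 1 and Lemma 3 give tangential data that steer the whole ball into $\|u\|<\delta/2$.

Truncate their Fourier series, add the phases of Step 1, and take the profile $F_N$ of Lemma 2 for all these phases. For large $N$, one input $\psi_*$ steers the ball into $\|u\|\le\delta$.

For $b\in\mathbb R^m$, choose in Lemma 2

$$a_i(t)=\sum_lb_l\,\chi_l(t)\big((c^{-1})_{ij_l}\big)^{1/3}.$$

Then (6) is $g_z$ with $z=b^3$, taken componentwise. Let $\mathcal P_N(u_0,b)$ be $\Theta(u(1))$ for this scalar input. For large $N$ we have $|\mathcal P_N(u_0,b)-b^3|\le r$ whenever $\|u_0\|\le\delta$ and $|b|^3\le r$. Brouwer's theorem, applied to $z\mapsto z-\mathcal P_N(u_0,z^{1/3})$, gives a root of

$$\mathcal P_N(u_0,b)=0.\tag{13}$$

*Step 3: the size of the root.* The lift $U_N$ of Lemma 2 is a polynomial in $b$ of bounded degree, with no constant term. Consider the equation for $u-U_N$ in $L^2(V)\cap H^1(V')$. It is polynomial in the unknown and in $b$. By (9), Hardy's inequality and the residual bound, its coefficients are bounded uniformly in $N$. Its linearization in the unknown at the origin is $\partial_t-\mathcal L$.

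By the implicit function theorem, the derivatives of $\mathcal P_N$ up to order four are uniformly bounded on a fixed neighborhood of the origin. By Lemma 2,

$$\mathcal P_N(0,b)\to\mathcal P(0,b^3)=b^3+O(|b|^6).$$

By the Arzelà–Ascoli theorem, this convergence holds in $C^3$ near zero.

For large $N$, the linear and quadratic Taylor terms of $\mathcal P_N(0,\cdot)$ vanish. Indeed, by translation invariance they contain only wavenumbers of $F_N$, or sums of two of them. These are zero or of modulus at least $cN$, and so do not occur in $H_\gamma$.

Fix $N$ large. Near the origin we then have

$$|\mathcal P_N(u_0,b)-b^3|\le C\|u_0\|+\tfrac12|b|^3 .$$

For small $u_0$, Brouwer's theorem gives a root with $|b|^3\le2C\|u_0\|$. Together with Step 2, this shows that a root of least norm satisfies $|b|\le C\|u_0\|^{1/3}$ for all $\|u_0\|\le\delta$.

*Step 4: the feedback.* At a sampling time with error $u_0$, proceed as follows.

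- If $\|u_0\|>\rho_*$, wait one unit of time.
- If $\delta<\|u_0\|\le\rho_*$, apply $\psi_*$.
- If $\|u_0\|\le\delta$, apply the input given by a least root of (13), and sample again after a fixed integer time $T_*$.

In the last case, the energy estimate gives $\|u\|\le C(\|u_0\|+|b|)$ during the first unit of time, and $\Theta(u(1))=0$. Choose $T_*$ so that $\|u(T_*)\|\le\delta$. At that sample and at all later ones, $b=0$ is a root. Hence $\|u(t)\|\le C\|u_0\|^{1/3}e^{-\gamma t}$.

If $\|u(0)\|>\delta$, then (4) shows that the waiting ends at a time $t_*$ with $e^{\gamma t_*}\le C\|u(0)\|$. Before $t_*$ we use (4), and after it $\|u(t)\|\le Ce^{-\gamma(t-t_*)}$. So $\|u(t)\|\le C\|u(0)\|e^{-\gamma t}$ for all $t$. This proves (3). ∎

### F. Arbitrary rates: proof of Corollary 1

Take $\Theta$ as above, now with any admissible $\gamma\ge\alpha/2$. Let $w=S_1W(0)$. Let $z$ range over a ball of small radius $r$ in $H_\gamma$ if $w\ne Jw$, and in the symmetric part of $H_\gamma$ otherwise.

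We first record $z$ in the flow. Use the wall layer of Lemma 6(a) with $\lambda\eta=\sum z_i\eta_i$, where the profiles $\eta_i(\cdot,1)$ are linearly independent. Boundary values concentrated near distinct times give such profiles. Call the resulting state $W_z$.

As $N\to\infty$, $W_z\to w$ in $H$. Pair $\operatorname{curl}(W+JW)$ with compactly supported functions of $Y$ dual to the $\partial_Y\eta_i(\cdot,1)$. By (11), this gives a continuous $J$-invariant linear map $\zeta$ on $H$ with $\zeta(W_z)=z+o(1)$. Fix $N$ large.

If $w\ne Jw$, choose a continuous function $\varsigma$ with $\varsigma\circ J=-\varsigma$ and $\varsigma(W_z)=1$. Otherwise put $\varsigma=0$. The map

$$\Phi=\bar W+\tfrac12(1+\varsigma)\zeta+\tfrac12(1-\varsigma)J\zeta$$

commutes with $J$ and sends $W_z$ close to $\bar W+z$. By Proposition 1 and Lemma 3, approximate it on $\{W_z\}$ by tangential data.

Now apply Lemma 2 to the concatenated data, which are affine in $z$. We obtain one profile $F$ and a continuous family of inputs whose final errors $u_z$ are uniformly as close to $z$ as we wish. For small $r$ we may thus arrange $\|\Theta(u_z)-z\|\le r$. If $w$ is symmetric, so is $\Theta(u_z)$.

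Brouwer's theorem gives $z$ with $\Theta(u_z)=0$. From that state the free error decays like $e^{-\gamma t}$. ∎

## IV. Numerical example

This section only interprets published eigenvalue computations [17], [18], and the proofs do not use it. These computations place the onset of antisymmetric instability at $R\approx5772.22$, at wavenumber about $1.02$. By Theorem 1, this is also the Reynolds number up to which (2) can globally stabilize channels of every length.

The simulation in [1] corresponds to $R=12500$ and $L=2$ in our units. Its nonzero wavenumbers are at least $\pi$, whereas the computed unstable wavenumbers lie below about $1.1$. That short channel thus falls under Theorem 1(i).

For $R=10^4$ and $L=2\pi$, the wave speed $0.2375+0.00374\,i$ of [17] gives a growth rate of about $37$ in our units. Theorem 1(ii) then applies. Every state can still be brought to Poiseuille flow at any rate, but some arbitrarily small errors must first grow to a fixed size.

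## V. Conclusion and outlook

At large amplitude, convection gives the mirror-symmetric scalar actuator all the approximate controllability that its symmetry allows. Near Poiseuille flow it cannot overcome an antisymmetric instability, and this is the only obstruction to global exponential stabilization.

Several questions remain. We have no useful bound on the inputs, and we have not studied robustness to measurement errors. We do not know whether the cap $\pi^2/2$ in Theorem 1(i) can be removed, or whether one profile can serve all initial states in Corollary 1. The three-dimensional channel needs a further idea, since the mixing argument relies on the absence of vortex stretching.

## References

[1] M. C. Belhadjoudja, M. Krstić, E. Witrant, "Convection-enabled boundary control of a 2D channel flow," arXiv:2403.15958.

[2] A. Balogh, W.-J. Liu, M. Krstić, "Stability enhancement by boundary control in 2-D channel flow," *IEEE Trans. Automat. Control* 46, 2001.

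[3] R. Vazquez, M. Krstić, "A closed-form feedback controller for stabilization of the linearized 2-D Navier–Stokes Poiseuille system," *IEEE Trans. Automat. Control* 52, 2007.

[4] I. Munteanu, "Normal feedback stabilization of periodic flows in a two-dimensional channel," *J. Optim. Theory Appl.* 152, 2012.

[5] M. Krstić, "Fredholm backstepping with Heymann pre-feedback for linearized Navier–Stokes 2D channel," arXiv:2609.19331.

[6] S. Chowdhury, S. Ervedoza, "Open loop stabilization of incompressible Navier–Stokes equations in a 2d channel using power series expansion," *J. Math. Pures Appl.* 130, 2019.

[7] F. Huang, Z. Liu, Y. Zhuo, "Global controllability of the Navier–Stokes equations with no-slip walls," arXiv:2612.21185.

[8] J. Liao, Q. Lü, Y. Wang, P. Zhang, "Small time global controllability of Navier–Stokes equations," arXiv:2612.24492.

[9] "Optimal numbers of actuators and outputs for semiglobal stabilization of the three-dimensional Navier–Stokes equations," arXiv:2612.44243.

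[10] A. Agrachev, A. Sarychev, "Control in the spaces of ensembles of points," arXiv:1907.00905.

[11] E. Grenier, Y. Guo, T. Nguyen, "Spectral instability of symmetric shear flows in a two-dimensional channel," arXiv:1402.1395.

[12] P. Constantin, C. Foias, *Navier–Stokes Equations*, University of Chicago Press, 1988.

[13] T. Min, S. M. Kang, J. L. Speyer, J. Kim, "Sustained sub-laminar drag in a fully developed channel flow," *J. Fluid Mech.* 558, 2006.

[14] A. Shnirelman, "Lattice theory and flows of ideal incompressible fluid," *Russian J. Math. Phys.* 1, 1993.

[15] Y. Brenier, W. Gangbo, "$L^p$ approximation of maps by diffeomorphisms," *Calc. Var. Partial Differential Equations* 16, 2003.

[16] J.-M. Coron, E. Crépeau, "Exact boundary controllability of a nonlinear KdV equation with critical lengths," *J. Eur. Math. Soc.* 6, 2004.

[17] S. A. Orszag, "Accurate solution of the Orr–Sommerfeld stability equation," *J. Fluid Mech.* 50, 1971.

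[18] P. G. Drazin, W. H. Reid, *Hydrodynamic Stability*, Cambridge University Press, 1981.
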